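# ENERGY MEASUREMENT, DETECTION AND DENOISING OF A SIGNAL FROM AN ARBITRARY BOUNDED CONVEX CLASS, in Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal from a known bounded convex class is observed in Gaussian white noise of known level $\sigma$, smaller than the diameter of the class. We bound the error of estimating its energy (squared norm) by the local entropy of the class at any single scale $r\ge\sigma$. If the entropy has order $r^{-1/s}$ with $s>1/2$, then the norm can be measured, and a distortion detected, at the rate $\sigma^{1-1/(4s)}$. This is faster than denoising, and the exponent cannot be improved.

We also find, up to absolute constants, all relations between the minimax radii $\rho$ of detection, $\nu$ of norm measurement and $\varepsilon$ of denoising. In units of $\sigma$ they are
$$1\lesssim\rho\lesssim\nu\lesssim\varepsilon,\qquad \nu\lesssim\rho^{3/2},\qquad \varepsilon\lesssim\rho^{2},$$
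and every such triple occurs. The energy estimators are obtained by a non-constructive minimax argument.

## 1. Introduction. Statement of problem

The model: an unknown signal $f\in\ell_2$ is observed as
$$Y(i)=f(i)+\sigma\,\xi(i),\qquad i=1,2,\dots, \tag{1}$$
where the $\xi(i)$ are independent standard Gaussian variables and $\sigma$ is known. *Throughout, $f$ belongs to a known bounded convex set $K$ of diameter greater than $\sigma$.* Gaussian regression at $n$ fixed points is included: take the vector of values divided by $\sqrt n$, so that $\sigma$ has order $n^{-1/2}$.

Ostrovsky and Sirota [20] pose three tasks for such a signal: to denoise it, to measure its energy, and to detect its distortion from a standard signal. They treat all three by truncating an orthogonal series, under conditions on the decay of the coefficients.

**We ask how well the energy $|f|^2$ can be measured when the class is only known to be convex, and how the three tasks constrain one another.**

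For denoising the answer is known. The local entropy of $K$ determines the minimax risk; see Le Cam [17], Birgé [3], Yang and Barron [25] and, for all bounded convex sets, Neykov [19].

For energy and detection, the sharp results concern special classes: ellipsoids, smoothness and Besov classes, $\ell_p$-bodies and sparse vectors. See [2], [4], [6], [7] for energy and [1], [14], [18] for detection. In these examples the error of the energy is governed by a parametric term and by the squared detection radius. For convex cones, testing the apex is studied through Gaussian widths in [24]. Juditsky and Nemirovski [16] construct quadratic estimators for general signal sets and compare them numerically with lower bounds. The square relation between detection and denoising was observed for regular classes by Gerber and Polyanskiy [10]. An inequality of that form was proved for orthosymmetric convex classes by Jia and Polyanskiy [15].

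The results below need no basis, symmetry or cone structure. They show in particular that detection does *not* determine the difficulty of energy measurement, and they give the exact size of the possible gap.

## 2. Notations and definitions

**1. Conventions.** The norm of $\ell_2$ is $|\cdot|$, and $B(x,r)$ is a closed ball. For a random vector, $\|X\|_p=(\mathbf E|X|^p)^{1/p}$. We write TV for total variation distance and KL for Kullback–Leibler divergence. The constants $c,C>0$ are absolute, except in Theorems 3 and 4 and their proofs, where they may depend on the class.

**2. The three radii.** The *denoising radius* is
$$\varepsilon=\inf_{\hat f}\ \sup_{f\in K}\ \big(\mathbf E_f|\hat f-f|^2\big)^{1/2}.$$
The *measurement radius* is the error of the square root of the energy, counted from the least favourable standard signal $g$:
$$\nu=\sup_{g\in K}\ \inf_{T}\ \sup_{f\in K}\ \big(\mathbf E_f(T-|f-g|)^2\big)^{1/2}.$$
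The *detection radius* $\rho$ is the infimum of those $r$ for which every $g\in K$ admits a test $\psi$ with
$$\mathbf E_f\psi-\mathbf E_g\psi\ge 1/2\quad\text{for all } f\in K,\ |f-g|\ge r. \tag{2}$$
We always have
$$\sigma\le\rho\le4\nu\le4\varepsilon. \tag{3}$$
Indeed, $K$ contains two points at distance $\sigma$, and their laws are at total variation distance less than $1/2$. The second inequality follows from Chebyshev's inequality, and the third from the triangle inequality.

**3. Local entropy.** Let $H(r)=H_K(r)$ be the supremum of $\log\#S$ over all $x\in K$ and all finite sets $S\subset K\cap B(x,r)$ whose points are at least $r/4$ apart.

Contracting $S$ towards $x$ shows that $H$ is non-increasing. It does not increase on passing to a convex subset. If $K$ contains an $m$-dimensional ball of radius $r$, then $H(r)\ge m\log4$, by comparison of volumes.

We put
$$\Lambda=\inf_{r\ge\sigma}\Big\{r^2+\sigma r\sqrt{H(r)}\Big\}. \tag{4}$$

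## 3. Signal estimation: denoising

We need the classical net estimator [3], [17] in the following form.

**Lemma 1.** *Let $\sigma=1$, $R\ge1$ and $H(R)\le R^2$. Let $\mathcal N$ be a maximal subset of $K$ whose points are at least $R$ apart. Then $\mathcal N$ is finite. For each $x\in\mathcal N$ the variable*
$$Z(x,\xi)=\max_{y\in\mathcal N}\big\{\langle y-x,\xi\rangle-|y-x|^2/8\big\}\ \ge0$$
*satisfies $\|Z(x,\xi)\|_2\le CR^2$. A maximizer $\hat f$ of $\langle y,Y\rangle-|y|^2/2$ over $\mathcal N$ satisfies $\|\hat f-f\|_4\le CR$ for all $f\in K$.*

If $H(r)\asymp r^{-1/s}$, this lemma and Fano's inequality give the familiar rate $\varepsilon\asymp\sigma^{2s/(2s+1)}$.

Adding a linear correction to $|\hat f|^2$ estimates the energy with error of order $\sigma|f|+\varepsilon^2$. This corresponds to the choice $r\asymp\varepsilon$ in (4). The point of Theorem 1 is that $r$ may be taken as small as $\sigma$, although the signal cannot be located to that accuracy.

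## 4. Main result

**Theorem 1 (entropy bounds).** *Let $K\subset\ell_2$ be bounded and convex, with diameter greater than $\sigma$.*

*(a) For every $g\in\ell_2$ and $\eta\in(0,1]$ there is an estimator $\hat G\ge0$ such that, for all $f\in K$,*
$$\mathbf E_f\big(\hat G-|f-g|^2\big)^2\le4(1+\eta)\,\sigma^2|f-g|^2+C\eta^{-2}\Lambda^2. \tag{5}$$

*(b) We have*
$$c\,\sup_{r>0}\min\Big\{r^2,\ \sigma^2\sqrt{H(r)}\Big\}\ \le\ \rho^2\ \le\ 16\nu^2\ \le\ C\inf_{r\ge\sigma}\Big\{r^2+\sigma r\sqrt{H(r)}\Big\}. \tag{6}$$

The quantity $4\sigma^2|f-g|^2$ in (5) is the usual Cramér–Rao variance. Theorem 3 shows that both ends of (6) are attained in order.

**Theorem 2 (all relations between the radii).**

*(a) Under the assumptions of Theorem 1, $\Lambda\le C\rho^3/\sigma$ and*
$$\frac\nu\sigma\le C\Big(\frac\rho\sigma\Big)^{3/2},\qquad \frac\varepsilon\sigma\le C\Big(\frac\rho\sigma\Big)^{2}. \tag{7}$$

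*(b) Conversely, let $1\le a_1\le a_2\le a_3$, with $a_2\le a_1^{3/2}$ and $a_3\le a_1^2$. There is a finite-dimensional compact symmetric convex set $K$ for which*
$$\rho\asymp\sigma a_1,\qquad \nu\asymp\sigma a_2,\qquad \varepsilon\asymp\sigma a_3,$$
*with absolute constants. The lower bound for $\nu$ holds already for $g=0$.*

Thus (3) and (7) describe, up to constants, the whole set of possible triples $(\rho,\nu,\varepsilon)$ at a given noise level.

## 5. Energy estimation at small noise

In this section $K$ is a fixed bounded convex set with more than one point, and $\sigma\to0$.

**1. Classes of polynomial entropy.** Put
$$E_s=\Big\{f:\sum_i i^{2s}f(i)^2\le1\Big\},\qquad B_s=\Big\{f:\sum_i i^{s-1/2}|f(i)|\le1\Big\}.$$

**Theorem 3.** *Let $s>1/2$ and $H(r)\asymp r^{-1/s}$ as $r\to0$. Then*
$$c\,\sigma^{4s/(4s+1)}\le\rho\le4\nu\le C\sigma^{1-1/(4s)}. \tag{8}$$
*The upper bound needs only $H(r)\le Cr^{-1/s}$. Both $E_s$ and $B_s$ satisfy the hypothesis. The radii $\rho$ and $\nu$ have the order of the left side of (8) for $E_s$, and of the right side for $B_s$.*

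For $s>1/2$ we have $1-1/(4s)>2s/(2s+1)$. So detection and measurement are polynomially easier than denoising on *every* such class. The two extreme rates in (8) are the known ones for Sobolev and $\ell_1$-type classes [14], [18]. The new assertion is that all other convex classes with the same entropy lie between them.

**2. The parametric rate.** On $E_s$ the energy can be estimated with error $O(\sigma)$ exactly when $s\ge1/4$ [7], that is, when $\rho=O(\sigma^{1/2})$. For general convex classes the critical exponent is $2/3$.

**Theorem 4.**

*(a) If $\rho=O(\sigma^{2/3})$, then $|f|^2$ can be estimated with root mean square error $O(\sigma)$, uniformly on $K$. If $\rho=o(\sigma^{2/3})$, there are estimators with*
$$\mathbf E_f(\hat G-|f|^2)^2\le4\sigma^2|f|^2+o(\sigma^2)\quad\text{uniformly on }K.$$

*(b) Let $0<s<s'<1/2$. There is a compact symmetric convex set $K\subset\ell_2$ with*
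$$H(r)\asymp r^{-1/s},\qquad\rho\asymp\sigma^{4s/(4s+1)},\qquad\varepsilon\asymp\sigma^{2s/(2s+1)},$$
*exactly as for $E_s$, on which every estimator of $|f|^2$ has maximal root mean square error at least $c\,\sigma^{4s'/(2s'+1)}$.*

The last exponent is less than $1$, while $4s/(4s+1)\to2/3$ as $s\to1/2$. Hence $2/3$ in (a) cannot be lowered.

## 6. Proofs

All statements respect a common rescaling of $K$ and $\sigma$. We take $\sigma=1$ in parts 1–5 and 7. Lemmas 1–3 do not use the lower bound on the diameter.

**1. Proof of Lemma 1.** For $x\in K$ and $j\ge1$, the set $K\cap B(x,4^jR)$ is covered by at most $e^{H(R)}$ balls of radius $4^{j-1}R$ with centres in $K$. A ball $B(x,4R)$ contains at most $e^{H(R)}$ points of $\mathcal N$. Hence $B(x,4^jR)$ contains at most $e^{jR^2}$ points of $\mathcal N$, and $\mathcal N$ is finite.

For $v\ne0$ and $u\ge0$,
$$\mathbf P\big(\langle v,\xi\rangle>|v|^2/8+u\big)\le\exp\big(-|v|^2/128-u/8\big).$$
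Summing over the shells $4^{j-1}R\le|y-x|\le4^jR$ gives
$$\mathbf P(Z>u)\le e^{-u/8}\sum_{j\ge1}\exp\big(R^2(j-16^{j-1}/128)\big)\le4e^{2R^2-u/8}.$$
So $\|Z\|_2\le CR^2$.

Choose $x\in\mathcal N$ with $|x-f|\le R$ and put $v=\hat f-x$. By the definition of $\hat f$,
$$|v|^2/2\le\langle v,f-x\rangle+\langle v,\xi\rangle\le2R^2+|v|^2/4+Z(x,\xi).$$
The bound for $\hat f$ follows. ∎

**2. One noise vector serves $N$ signals.** This is the main step. If a noise vector hides the replacement of one random signal by another, it is still Gaussian afterwards and can be used again. We therefore replace $N$ summands one at a time, as in Lindeberg's method. The difference of energies is multiplied by $N$, while the noise level stays the same.

**Lemma 2.** *Let $K\subset\mathbb R^d$ be bounded and convex. Let $r\ge1$, and let $N\ge1$ be an integer with $H(r)\le N^2r^2$. Let $X,X'$ be random points of $K$ and $\xi,\xi'$ standard Gaussian vectors, with $\xi$ independent of $X$ and $\xi'$ independent of $X'$. Put*
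$$e=(X'+\xi')-(X+\xi),\qquad w=\|e\|_2.$$
*Then, for every $z\in\mathbb R^d$,*
$$\mathbf E|X'-z|^2-\mathbf E|X-z|^2\le2\,\mathbf E\langle X-z,e\rangle+CN(r+w)^2. \tag{9}$$

*Proof.* Since $\mathbf EX'-\mathbf EX=\mathbf Ee$, the difference of the two sides of (9) does not depend on $z$. After a translation we may assume $z=\mathbf EX=0$. Then $\mu=\mathbf EX'=\mathbf Ee$ satisfies $|\mu|\le w$.

*The chain.* Take independent copies $X_1,\dots,X_N$ of $X$ and an independent standard Gaussian vector $\xi_0$. For $i=1,\dots,N$, use fresh randomness to draw $(X_i',\xi_i)$ from the conditional law of $(X',\xi')$ given $(X,\xi)=(X_i,\xi_{i-1})$. We claim that for each $i$ the vectors
$$X_1',\dots,X_i',\ X_{i+1},\dots,X_N,\ \xi_i$$
are independent and $\xi_i$ is standard Gaussian.

Suppose this holds for $i-1$. Then $(X_i,\xi_{i-1},X_i',\xi_i)$ has the law of $(X,\xi,X',\xi')$ and is independent of $X_1',\dots,X_{i-1}',X_{i+1},\dots,X_N$. Since $X'$ and $\xi'$ are independent, the claim holds for $i$.

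Put
$$S_i=X_1'+\dots+X_i'+X_{i+1}+\dots+X_N,\qquad e_i=X_i'+\xi_i-X_i-\xi_{i-1}.$$
By convexity $S_i\in NK$. Also $S_i$ is independent of $\xi_i$, and
$$S_i-S_0=\xi_0-\xi_i+e_1+\dots+e_i. \tag{10}$$

*The chain moves little.* Let $R=Nr$ and $A=N(r+w)$. Since $H_{NK}(R)=H(r)\le R^2$, Lemma 1 applies to $NK$. Let $s_i$ be the net point nearest to $S_i$, with ties broken by a fixed order. Then $|s_i-S_i|\le R$. As $s_i$ is independent of $\xi_i$,
$$\mathbf EZ(s_i,\pm\xi_i)\le CR^2.$$
By (10), $v=s_i-s_0$ equals $\xi_0-\xi_i+u$, where $\|u\|_2\le Nw+2R\le2A$. Therefore
$$|v|^2=\langle v,\xi_0\rangle+\langle-v,\xi_i\rangle+\langle v,u\rangle\le Z(s_0,\xi_0)+Z(s_i,\xi_i)+|v|^2/2+|u|^2.$$
It follows that
$$\|s_i-s_0\|_2+\|S_i-s_0\|_2\le CA,\qquad 0\le i\le N. \tag{11}$$

*Comparison of energies.* By independence,
$$\mathbf E|S_N|^2-\mathbf E|S_0|^2=N\big(\mathbf E|X'|^2-\mathbf E|X|^2\big)+N(N-1)|\mu|^2. \tag{12}$$
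On the other hand,
$$|S_N|^2-|S_0|^2\le2\langle s_0,S_N-S_0\rangle+|S_N-s_0|^2. \tag{13}$$
The last term has mean at most $CA^2$. We expand the first by (10). We have $\mathbf E\langle s_0,\xi_0\rangle=0$ and
$$\mathbf E\langle s_0,-\xi_N\rangle=\mathbf E\langle s_0-s_N,-\xi_N\rangle\le\mathbf EZ(s_N,-\xi_N)+\mathbf E|s_0-s_N|^2/8\le CA^2.$$
For the term with $e_i$, write
$$s_0=X_i+(S_{i-1}-X_i)+(s_0-S_{i-1}).$$
The middle vector is independent of $e_i$ and has mean $(i-1)\mu$. So, by (11),
$$\mathbf E\langle s_0,e_i\rangle\le\mathbf E\langle X,e\rangle+Nw^2+CAw.$$
Summing over $i$ and using $Nw\le A$, we obtain from (12) and (13)
$$N\big(\mathbf E|X'|^2-\mathbf E|X|^2\big)\le2N\,\mathbf E\langle X,e\rangle+CA^2.$$
This is (9). ∎

**3. The Bayes risk.** We use Talagrand's inequality [22]: a law $Q$ on $\mathbb R^d$ can be coupled with the standard Gaussian law $\gamma$ so that the mean squared distance is at most $2\,\mathrm{KL}(Q\|\gamma)$.

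**Lemma 3.** *Let $\theta$ take finitely many values in $K$, and let $Y=\theta+\zeta$ with independent standard Gaussian noise $\zeta$. For $z\in\ell_2$ put $b^2=\mathbf E\,\mathrm{Var}(|\theta-z|^2\mid Y)$. Then*
$$b\le8\|\theta-z\|_4+C\Lambda.$$

*Proof.* By sufficiency we may work in the finite-dimensional span of $z$ and the values of $\theta$, and intersect $K$ with it. Assume $b>0$.

Let $\theta'$ be a conditionally independent copy of $\theta$ given $Y$, and put $\zeta'=Y-\theta'$. Then $(\theta',\zeta')$ has the law of $(\theta,\zeta)$. The variable $\Delta=|\theta'-z|^2-|\theta-z|^2$ is symmetric, and $\mathbf E\Delta_+^2=b^2$.

Put $t=b/\mathbf E\Delta_+\ge1$. Let $\mathbf Q$ have density $\phi=\Delta_+/\mathbf E\Delta_+$ with respect to the original law $\mathbf P$. Then $\mathbf E\phi^2=t^2$, so
$$\mathbf E_{\mathbf Q}\Delta=tb,\qquad\mathbf E_{\mathbf Q}|\theta-z|^2\le t\,\|\theta-z\|_4^2,\qquad\mathrm{KL}(\mathbf Q\|\mathbf P)\le2\log t.$$
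Here the $L^4$ norm refers to $\mathbf P$, and we used the Cauchy–Schwarz and Jensen inequalities.

By the chain rule, the conditional law of $\zeta$ given $\theta$ under $\mathbf Q$ has mean divergence at most $2\log t$ from $\gamma$. Apply Talagrand's inequality conditionally on $\theta$. On an extension of the space, this gives a standard Gaussian $\xi$, independent of $\theta$ under $\mathbf Q$, with $\mathbf E_{\mathbf Q}|\xi-\zeta|^2\le4\log t$. Construct $\xi'$ from $(\theta',\zeta')$ in the same way.

Since $\theta+\zeta=\theta'+\zeta'$, Lemma 2 applies under $\mathbf Q$ to $(\theta,\xi,\theta',\xi')$, with $w\le4\sqrt{\log t}$. Take any $r\ge1$ with $H(r)<\infty$, and $N=1+\lfloor\sqrt{H(r)}/r\rfloor$. Then
$$tb\le8\sqrt{t\log t}\ \|\theta-z\|_4+CN(r^2+\log t).$$
Divide by $t$, use $\log t\le t$ and $Nr^2\le r^2+r\sqrt{H(r)}$, and minimize over $r$. ∎

**4. The upper bounds in Theorem 1.** First let $\theta$ have a finitely supported prior on $K$. Put $\tau=\eta/4$. Consider two conditionally independent observations $Y',Y''$ of $\theta$, with noise variances $1/\tau$ and $1/(1-\tau)$. The statistic $Y=\tau Y'+(1-\tau)Y''$ is sufficient and has unit noise. So the Bayes risk is the same for $Y$ and for $(Y',Y'')$.

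By (4) and the monotonicity of $H$, we have $\Lambda\ge1$ and $H(2\Lambda)\le4\Lambda^2$. Lemma 1, rescaled, therefore gives an estimator $\hat\theta=\hat\theta(Y')$ with
$$\|\hat\theta-\theta\|_4\le C\tau^{-1/2}\Lambda.$$
Write
$$|\theta-g|^2=|\hat\theta-g|^2+2\langle\hat\theta-g,\theta-\hat\theta\rangle+|\theta-\hat\theta|^2.$$
The first term is known. In the second, replace $\theta$ by $Y''$. The resulting error has $L^2$ norm
$$2(1-\tau)^{-1/2}\|\hat\theta-g\|_2\le2(1-\tau)^{-1/2}\|\theta-g\|_2+C\tau^{-1/2}\Lambda.$$

Estimate the third term by its posterior mean. Apply Lemma 3 conditionally on $Y'$, with $z=\hat\theta$. The noise level of $Y''$ lies in $[1,2]$, which increases $\Lambda$ by at most a factor $4$. Averaging over $Y'$, we see that this error has $L^2$ norm at most $C\tau^{-1/2}\Lambda$.

Now use $(x+y)^2\le(1+\tau)x^2+(1+1/\tau)y^2$ and $(1+\tau)/(1-\tau)\le1+\eta$. With $C$ large enough, the Bayes risk is strictly less than the prior mean of the right side of (5), for every finitely supported prior.

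We pass to a bound at each $f$. It suffices to consider estimators with values in $[0,\sup_K|f-g|^2]$. The risk is convex in the estimator. So, by the separation theorem, (5) can be satisfied simultaneously on any finite subset of $K$. These estimators form a weakly compact subset of $L^2(\mathbf P_0)$. Since $d\mathbf P_f/d\mathbf P_0\in L^2(\mathbf P_0)$, each risk is norm continuous on this set. Each constraint (5) is thus closed and convex, hence weakly closed. The finite intersection property proves (a).

For the norm, take $\eta=1$ and put $u=|f-g|$. We have
$$\big(\sqrt{\hat G}-u\big)^2\le\min\big\{|\hat G-u^2|,\ (\hat G-u^2)^2/u^2\big\}. \tag{14}$$
Use the first bound if $u^2\le\Lambda$ and the second otherwise. In both cases (5) gives $\mathbf E_f(\sqrt{\hat G}-u)^2\le C\Lambda$. With (3), this proves the last two inequalities of (6).

**5. Detection bounds the entropy.** The choice of the index $j$ below is a pinning argument of the kind used in stochastic localization [8].

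**Lemma 4.** $H(9\rho)\le C\rho^4$.

*Proof.* Let $r=9\rho\ge9$. Let $S\subset K\cap B(x,r)$ be finite, with points at least $r/4$ apart and $\#S\ge2$. We work in the span of $S$. Let $\theta$ be uniform on $S$.

Let $m(t)$ be the least mean square error of estimating $\theta$ from $\sqrt t\,\theta+\xi$. It is non-increasing, and $m(0)\le r^2$. The identity of Guo, Shamai and Verdú [12] states that the mutual information is
$$I(\theta;\sqrt t\,\theta+\xi)=\frac12\int_0^tm(u)\,du.$$
Put $T=\lceil4r^2\rceil$. There is an integer $0\le j<T$ with $m(j)-m(j+1)\le r^2/T\le1/4$.

Let $Y_1,Y_2,\dots$ be conditionally independent observations of $\theta$ with unit noise. Given $Y_1,\dots,Y_j$, let $g$ be the posterior mean of $\theta$ and $Q$ the conditional law of $Y_{j+1}$. By convexity $g\in K$. We have
$$\mathbf E\,\mathrm{KL}(Q\|\mathbf P_g)=\tfrac12m(j)-I(\theta;Y_{j+1}\mid Y_1,\dots,Y_j)=\tfrac12\int_j^{j+1}\big(m(j)-m(u)\big)du\le\tfrac18.$$
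Pinsker's inequality gives $\mathbf E\,\mathrm{TV}(Q,\mathbf P_g)\le1/4$.

Let $p$ be the posterior probability of $|\theta-g|<r/8$. Since $r/8>\rho$, the test (2) at $g$ shows that
$$\mathrm{TV}(Q,\mathbf P_g)\ge(1-p)/2-p.$$
Hence $\mathbf Ep\ge1/6$. So the point of $S$ nearest to $g$ equals $\theta$ with probability at least $1/6$. Fano's inequality now gives
$$\log\#S\le6\big(Tr^2/2+\log2\big)\le Cr^4.\qquad∎$$

The first inequality of (6) follows by considering $r\le9\rho$ and $r>9\rho$ separately. Theorem 1 is proved.

Taking $r=9\rho$ in (4) gives $\Lambda\le C\rho^3$, and hence $\nu\le C\rho^{3/2}$. Lemma 1 with $R=C\rho^2$ gives $\varepsilon\le C\rho^2$. This proves Theorem 2(a).

**6. A class that hides its energy.** We first record a standard fact. Let $P$ be an orthogonal projection of rank $m\ge1$. The statistic $|P(Y-g)|^2-m\sigma^2$ has mean $|P(f-g)|^2$ and variance $2m\sigma^4+4\sigma^2|P(f-g)|^2$. By (14), applied to its positive part,
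$$|P(f-g)|\ \text{ can be estimated with root mean square error at most }C\sigma m^{1/4}. \tag{15}$$
If $K$ is symmetric, then $f-g\in2K$ for $f,g\in K$. Therefore
$$|f|\le C_0(|Pf|+r)\ \text{ on }K\quad\Longrightarrow\quad\rho\le CC_0\big(r+\sigma m^{1/4}\big). \tag{16}$$

The next construction combines random projections of the $\ell_1$-ball [9] with the approximation of output laws by random codes [13].

**Lemma 5.** *For each integer $J\ge1$ there are constants $A_J,C_J$ with the following property. Let $k\ge1$, and let $d_1,\dots,d_{J+1}$ be integers with*
$$A_Jk\le d_1\le\dots\le d_{J+1},\qquad d_{J+1}\ge A_Jk^2.$$
*Let $P_l$ be the projection of $\mathbb R^{d_1}\oplus\dots\oplus\mathbb R^{d_{J+1}}$ onto its first $l$ summands. This space contains a symmetric polytope $L\subset B(0,C_J)$ such that:*

*(i) $|f|\le C_J\big(|P_lf|+\sqrt{k/d_l}\big)$ for all $f\in L$ and $1\le l\le J$;*

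*(ii) there are two priors on $L$, supported on $\{|f|^2\le J+1/4\}$ and on $\{|f|^2\ge J+3/4\}$, under which the laws of $Y$ are at total variation distance at most $1/2$ whenever $\sigma\ge k^{-1/2}$.*

*Proof.* Let $M=\lceil400e^{(J+1)k}\rceil$. Let $U_1,\dots,U_{J+1}$ be independent matrices, where $U_l$ is $d_l\times2M$ with independent $N(0,1/d_l)$ entries. For $x\in\mathbb R^{2M}$, let $x^*$ be $x$ with its first $M$ coordinates replaced by zero. Put
$$F(x)=(U_1x,\dots,U_Jx,\ U_{J+1}x^*),\qquad L=F(D),$$
where $D$ is the unit $\ell_1$-ball of $\mathbb R^{2M}$.

The matrix deviation inequality [23, Theorem 9.1.1] gives
$$\mathbf E\sup_{x\in D}\big||U_lx|-|x|\big|\le C\sqrt{\log(2M)/d_l}.$$
By Markov's inequality, with probability at least $3/4$ each of these suprema is at most $\delta_l=C_J'\sqrt{k/d_l}$. Choose $A_J\ge2$ so that all $\delta_l\le1/(20J)$.

On this event every component of $F(x)$ has norm at most $2$. For $l\le J$, every component after the $l$-th has norm at most $|x|+\delta_l\le|U_lx|+2\delta_l$. This proves (i) and the bound on $L$.

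Let the two priors be uniform on the images of the first $M$ and of the last $M$ basis vectors. On the same event, the energies of these images are respectively at most $J(1+\delta_1)^2\le J+1/4$ and at least $(J+1)(1-\delta_1)^2\ge J+3/4$.

It suffices to treat $\sigma=k^{-1/2}$, since added noise does not increase total variation. Rescale to unit noise. The atoms of prior $i\in\{0,1\}$ are then $M$ independent $N(0,\Sigma_i)$ vectors, with $\operatorname{tr}\Sigma_i\le(J+1)k$.

Let $p_\theta$ and $\bar p_i$ be the densities of $N(\theta,I)$ and $N(0,I+\Sigma_i)$, and let $Q_i$ be the law of $Y$ under prior $i$. Independence of the atoms and a Gaussian integration give
$$\mathbf E\,\chi^2(Q_i\|\bar p_i)\le\frac1M\,\mathbf E_{\theta\sim N(0,\Sigma_i)}\int\frac{p_\theta^2}{\bar p_i}=\frac{\det(I+\Sigma_i)}M\le\frac1{400}.$$
So $\mathbf E\,\mathrm{TV}(Q_i,\bar p_i)\le1/40$. With probability at least $3/4$, the two distances sum to at most $1/5$.

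The matrices $\Sigma_0,\Sigma_1$ differ only on the last summand, where they equal $0$ and $(k/d_{J+1})I$. Hence
$$\mathrm{KL}(\bar p_1\|\bar p_0)\le k^2/(4d_{J+1})\le1/8,\qquad \mathrm{TV}(\bar p_0,\bar p_1)\le1/4.$$
Any realization of the matrices in both events proves the lemma. ∎

By (ii) and the usual reduction to testing, for $\sigma\ge k^{-1/2}$ the minimax root mean square error on $L$ is at least $1/8$ for $|f|^2$. If $J=1$, it is at least $1/20$ for $|f|$.

**7. Proof of Theorem 2(b).** Apply Lemma 5 with $J=1$, $k=a_2^2$, $d_1=\lceil A_1a_1^4\rceil$ and $d_2$ large. This is allowed because $a_2^2\le a_1^3$. Let $K$ be the orthogonal product of $a_2L$ and a Euclidean ball of radius $a_3$ and dimension $m=\lceil a_1^4\rceil$.

*Detection.* Let $P$ project onto $\mathbb R^{d_1}$ and the space of the ball. Its rank is at most $Ca_1^4$. By (i), on $K$,
$$|f|\le C\big(|Pf|+a_2^2/a_1^2\big)\le C(|Pf|+a_1).$$
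So $\rho\le Ca_1$ by (16). The ball gives $H(a_1)\ge m$, and so $\rho\ge ca_1$ by (6).

*Measurement.* The class $a_2L$ at unit noise is a rescaling of $L$ at noise $k^{-1/2}$. Hence $\nu\ge a_2/20$, already for $g=0$. Conversely, estimate the norm of the ball component of $f-g$ by (15), and ignore the other component. The error is at most $C(a_1+a_2)\le Ca_2$.

*Denoising.* The zero estimator gives $\varepsilon\le Ca_3$. The denoising radius of the ball alone has the classical order $\min\{a_3,\sqrt m\}=a_3$. ∎

**8. Proof of Theorem 3.** In (6) take $r=\sigma^{4s/(4s+1)}$ on the left and $r=\sigma$ on the right. This gives (8).

Both $E_s$ and $B_s$ can be covered by $\exp(Cr^{-1/s})$ balls of radius $r$; these are the entropy bounds for diagonal operators [5]. Both contain the ball of radius $m^{-s}$ in the first $m$ coordinates. So $H(r)\asymp r^{-1/s}$ for both.

For $E_s$, (15) gives $\nu\le C(m^{-s}+\sigma m^{1/4})$ for every $m$. Hence $\nu\le C\sigma^{4s/(4s+1)}$.

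For $B_s$ we use the standard sparse prior [1], [14]. Let $k=\lfloor\sigma^{-1/(2s)}\rfloor$, and split the first $k^2$ coordinates into $k$ groups of size $k$. Independently in each group, set one uniformly chosen coordinate to $\pm\sigma$ with a random sign. All other coordinates are zero. The resulting $f$ lies in $B_s$ and has norm $\sigma\sqrt k$.

The law $Q$ of $Y$ satisfies
$$1+\chi^2(Q\|\mathbf P_0)=\big(1+(\cosh1-1)/k\big)^k<2.$$
Thus $\mathrm{TV}(Q,\mathbf P_0)<1/2$, and $\rho\ge\sigma\sqrt k\ge c\,\sigma^{1-1/(4s)}$. ∎

**9. Proof of Theorem 4.** For (a), use (5) with $g=0$ and the bound $\Lambda\le C\rho^3/\sigma$. Take $\eta=1$ in the first case and $\eta=(\Lambda/\sigma)^{1/2}\to0$ in the second.

For (b), fix $J$ with $(1+1/J)/s'\le1/s$. For each $j\ge1$ with $2^j\ge A_J$, let $L_j$ be the polytope of Lemma 5 with
$$k_j=2^{Jj},\qquad d_{j,l}=2^{lj}k_j,\quad l=1,\dots,J+1.$$
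Put $\lambda_j=k_j^{-s'}$. Place $E_s$ and the sets $\lambda_jL_j$ in mutually orthogonal subspaces of $\ell_2$. Let $K$ be the closed convex hull of their union. It is symmetric, and it is compact because $\lambda_j\to0$.

*Detection.* Given $r\in(0,1)$, define a projection $P$ block by block.

- On the space of $E_s$, keep the first $\lceil r^{-1/s}\rceil$ coordinates.
- On a block with $\lambda_j\le r$, keep nothing.
- On a block with $\lambda_j>r$, put $y_j=k_j\lambda_j^2/r^2>k_j$. Use $P_l$, where $l$ is the first index with $d_{j,l}\ge y_j$, or $l=J+1$ if there is none.

On every block $|f|\le C(|Pf|+r)$, either by Lemma 5(i) or trivially. By orthogonality and Minkowski's inequality, the same bound holds on $K$.

In the third case the rank on block $j$ is at most
$$2d_{j,l}\le2\cdot2^jy_j=2k_j^{1+1/J-2s'}r^{-2}.$$
This bound grows geometrically in $j$, and $k_j<r^{-1/s'}$. So the total rank is at most
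$$Cr^{-(1+1/J)/s'}+\lceil r^{-1/s}\rceil\le Cr^{-1/s}.$$
Now (16) with $r=\sigma^{4s/(4s+1)}$ gives $\rho\le C\sigma^{4s/(4s+1)}$.

*Entropy.* Lemma 4, rescaled, reads $H(9\rho)\le C(\rho/\sigma)^4$. Applied for all small $\sigma$, it gives $H(r)\le Cr^{-1/s}$. The reverse bound holds because $K\supset E_s$. The stated orders of $\rho$ and $\varepsilon$ follow from (6) and Section 3.

*Energy.* Take the least $j$ with $\lambda_jk_j^{-1/2}\le\sigma$. Then $k_j\asymp\sigma^{-2/(2s'+1)}$. By Lemma 5(ii), the minimax error for $|f|^2$ on $\lambda_jL_j$ is at least $\lambda_j^2/8\asymp\sigma^{4s'/(2s'+1)}$. ∎

## 7. Concluding remarks, applications

**1. Shape constraints.** Theorem 3 needs only a covering bound. For example, the convex functions on $[0,1]^d$ that are bounded by one in absolute value have $L^2$ entropy $O(r^{-d/2})$ [11]. For $d\le3$, their distance from any standard signal can therefore be measured with error $O(\sigma^{1-d/8})$. The denoising rate is the slower $\sigma^{4/(4+d)}$.

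**2. Confidence regions.** As in [21], let $\hat f$ be any estimator computed from an independent copy of the data, rounded to a countable set. Apply (5) and (14) with $g=\hat f$. The ball with centre $\hat f$ and radius $\sqrt{\hat G}+C\sqrt{\Lambda/\alpha}$ covers $f$ with probability at least $1-\alpha$, for every $f\in K$. Its mean radius is at most $\mathbf E_f|\hat f-f|+C\sqrt{\Lambda/\alpha}$. So on every class in Theorem 3, the radius follows the actual error of $\hat f$ down to a level polynomially below the minimax denoising rate.

**3. Diagnosis.** In [20] a distortion is detected by measuring an energy. By Theorem 2, measuring the energy of the difference from the standard signal always works at distances of order $\sigma(\rho/\sigma)^{3/2}$. On some classes no uniformly more accurate measurement exists, although a direct test works at distance $\rho$.

**4. Restrictions.** The energy here is the squared norm in which the noise is white. The weighted energies and the non-Gaussian noise of [20] are not covered. The estimator of Theorem 1 depends on $K$ and $\sigma$, and we do not claim that it can be computed efficiently.
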